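\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NR}{\mathsf{NR}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\spec}{spec}

\title{Problems Dual to Unification in Free Rings:\\
\large The Associative and Non-Associative Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Fixed Point (FP), Common Term (CT) and Common Equation (CE)
problems modulo the axioms of rings, where multiplication is not assumed to be
commutative. We prove that:
(i)~for associative rings FP is undecidable, even for tame automorphisms of a
free associative algebra of one fixed, large rank, over $\Z$ or any other
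integral domain;
(ii)~in that rank, conjugacy of automorphisms and finite generation of their
fixed subalgebras are undecidable as well; and
(iii)~for non-associative rings without unit, all three problems are decidable.
In particular, the Post correspondence problem, which is undecidable for free
monoids and free groups, is decidable for free non-associative rings without unit.
\end{abstract}

\noindent\textbf{Keywords:} unification, fixed point problem, common term
problem, Post correspondence problem, free associative algebra, conjugacy problem.

\section*{Introduction}

A unification problem fixes the terms and asks for a substitution. Ak\c{c}am,
Cornell, Hono, Narendran and Pulver~\cite{ACHNP} study three problems in which
the substitutions are given and the terms are unknown. FP asks for a term that a
substitution leaves unchanged, CT for a term on which two substitutions agree,
and CE for an equation that two substitutions both solve. Their motivation is
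the search for quantities conserved by a loop, and their motivating loops
compute with sums and products. Their decidability results, however, concern
string rewriting, where every function symbol is unary.

We consider sums and products themselves. For example, let {\tt X} and {\tt Y}
hold square matrices. The loop body
\[ \text{\tt (X, Y) = (Y, Y*Y - X);} \]
conserves {\tt X*Y - Y*X}, whatever the size of the matrices. A polynomial is
conserved for integer matrices of all sizes exactly when it is fixed by the
corresponding endomorphism of a free associative ring. Can one tell whether a
given loop has such a polynomial?

In algebraic terms, FP asks whether an endomorphism of a free algebra has a
non-trivial fixed element, and CT is the Post correspondence problem for that
free algebra. FP is decidable for free monoids~\cite{Head} and for automorphisms
of free groups~\cite{BM}. CT is undecidable for free monoids~\cite{Post} and, by
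a recent theorem of Carvalho~\cite{Car}, for free groups.

We show that rings depart from this pattern in both directions. With
associativity, even FP is undecidable, and even for invertible loop bodies in a
fixed number of variables (Theorem~\ref{thm:FP}). The same construction shows
that conjugacy of such automorphisms is undecidable. For rings without
associativity and without unit, even CT is decidable (Theorem~\ref{thm:CT}),
although unification is not. Table~\ref{tab} shows the new results in boxes. CE
turns out to be an injectivity test, and is treated briefly at the end.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}\hline
 & Monoids & Groups & Associative rings & Non-associative rings\\ \hline
FP & decidable & decidable$^{*}$ & \fbox{\textbf{undecidable}} & \fbox{\textbf{decidable}}\\
CT & undecidable & undecidable & \fbox{\textbf{undecidable}} & \fbox{\textbf{decidable}}\\ \hline
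\end{tabular}
\caption{FP and CT in four theories. Non-associative rings have no unit.
$^{*}$The cited result is for automorphisms.}
\label{tab}
\end{table}

To our knowledge FP and CT had not been settled for either kind of free ring.
The closest earlier results for free associative algebras are the undecidability
of subalgebra membership and of algebraic dependence, due to
Umirbaev~\cite{Umi}, and of solving equations, due to Kharlampovich and
Myasnikov~\cite{KM}. In rank two, over algebraically closed constructive fields,
Drensky and Yu~\cite{DY} decide the converse question of whether a given element
is fixed by some non-trivial automorphism. For free non-associative algebras the
basic result is Kurosh's theorem that subalgebras are free~\cite{Kur}.

Several ideas are borrowed. Simulating rewriting by independent multiplications
on the two sides is in the tradition of Mihailova~\cite{Mih} and
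Umirbaev~\cite{Umi}. Lemma~\ref{lem:paths} is a non-commutative analogue of the
description of quiver invariants by paths~\cite{LP}. The closed subspaces of
Section~\ref{sec:CT} are a linear version of the partial algebras of
Evans~\cite{Evans}, and bounding a degree through eigenvalues is familiar from
$q$-difference equations~\cite{APP}.

\section*{Notation and Preliminaries}

The theory $\NR$ of \emph{non-associative rings} has signature
$\{0,+,-,\cdot\}$. Its axioms are those of abelian groups and the two
distributive laws. The theory $\AR$ of \emph{associative rings} adds
associativity of the product. Terms over $X$ modulo $\NR$ form the free ring
$\Z\{X\}$, whose elements are integer combinations of bracketed non-empty words.
Terms modulo $\AR$ are the elements without constant term of the free
associative ring $\Z\langle X\rangle$. Other coefficient rings are written in the
same way. Substitutions are homomorphisms between these algebras. The empty word
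is $\eps$.

An automorphism is \emph{elementary} if it has the form $x\mapsto x+p$, where $p$
does not involve $x$ and the other variables are unchanged. We call it
\emph{tame} if it is a product of elementary automorphisms and permutations of
the variables. The subalgebra fixed by $\varphi$ is $\Fix\varphi$.

Let $F$ be a subspace, or an element, of a tensor product $V\otimes V'$ of vector
spaces. Its \emph{left support} is the least subspace $L$ with
$F\subseteq L\otimes V'$. Its \emph{right support} $R$ is defined symmetrically,
and $F\subseteq L\otimes R$. For linear maps $f$ and $g$, the right support of
$(f\otimes g)F$ is contained in $g(R)$, with equality if $f$ is injective on $L$.

The main proofs use two published results.
\begin{itemize}
\item[-] \emph{The diamond lemma}~\cite{Ber}. Let an associative algebra over a
commutative ring be presented by rules that each rewrite a word to a linear
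combination of shorter words. If no left-hand sides overlap or contain one
another, then the irreducible words form a basis.
\item[-] \emph{Multiplicative relations}~\cite{Mas,Ge}. Given non-zero algebraic
numbers $\mu_1,\dots,\mu_r$, one can compute a basis of the lattice
$\{e\in\Z^r \mid \prod\mu_i^{e_i}=1\}$. By linear programming one can then decide
whether the semigroup that they generate contains~$1$.
\end{itemize}

\section*{Motivation and Problem Statements}

We follow~\cite{ACHNP}, but read ``non-ground'' modulo the theory, since
otherwise $x-x$ would always be a solution. In our signature every ground term
equals $0$. Let $\mathcal E$ be $\NR$ or $\AR$, and let $X$ be a finite set of
variables.

\subsection*{Fixed Point Problem (FP)}
\begin{description}
\item[Input] A substitution $\theta$ from $X$ to terms over $X$.
\item[Question] Is there a term $t\not\approx_{\mathcal E}0$ over $X$ with
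$\theta(t)\approx_{\mathcal E}t$?
\end{description}

\noindent\underline{Example 1}: The substitution
$\{x\mapsto 2x,\ y\mapsto y+3xx\}$ fixes $y-xx$ in both theories. The loop in the
introduction is $\{x\mapsto y,\ y\mapsto yy-x\}$. It sends $xy-yx$ to
$xy-yx+y(yy)-(yy)y$, so it fixes this term modulo $\AR$ but not modulo $\NR$.

\subsection*{Common Term Problem (CT)}
\begin{description}
\item[Input] Substitutions $\theta_1,\theta_2$ from $X$ to terms over a finite
set $Y$ of free constants.
\item[Question] Is there a term $t\not\approx_{\mathcal E}0$ over $X$ with
$\theta_1(t)\approx_{\mathcal E}\theta_2(t)$?
\end{description}
The free constants may not occur in $t$. As observed in~\cite{ACHNP}, FP is the
case in which $\theta_1$ renames the variables as constants.

\medskip
\noindent\underline{Example 2}: Let $\theta_1=\{x\mapsto 2^m a,\ y\mapsto b\}$
and $\theta_2=\{x\mapsto a,\ y\mapsto 2b\}$. The common terms are the
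combinations of monomials in which $y$ occurs $m$ times as often as $x$. Thus the
least degree of a solution depends on the arithmetic of the coefficients.

\subsection*{Common Equation Problem (CE)}
\begin{description}
\item[Input] Substitutions $\theta_1,\theta_2$ as for CT.
\item[Question] Are there terms $t_1\not\approx_{\mathcal E}t_2$ over $X$ with
$\theta_i(t_1)\approx_{\mathcal E}\theta_i(t_2)$ for $i=1,2$?
\end{description}

For comparison, unification modulo $\NR$ is undecidable with one free constant
$a$. The equation $xa\approx ax$ forces $x\in\Z a$, and on such elements
$xy\approx za$ expresses integer multiplication. So Hilbert's tenth problem
reduces to it.

\section{Fixed Point Problem}\label{sec:FP}

In this section algebras are associative with unit, over an integral domain $k$.
The substitutions we construct have integer coefficients and no constant terms,
so for $k=\Z$ they are instances of FP modulo $\AR$.

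We want the fixed points to correspond to cycles in the configuration graph of a
machine. The obstacle is that a direct encoding leaves the tape symbols and the
auxiliary variables unchanged, which makes them fixed points too. We remove the
auxiliary variables from the fixed subalgebra in Lemma~\ref{lem:shift}, and the
tape symbols in Lemma~\ref{lem:paths}.

\subsection{Two-Stack Systems}

A \emph{two-stack system} over a finite alphabet $\Sigma$ is a finite list of
rules $(p_i,q_i)\to(p_i',q_i')$, where the four entries are words. Its
\emph{graph} has vertex set $\Sigma^*\times\Sigma^*$. For each rule $i$ and all
words $u,v$, it has an edge $(u,i,v)$ from $(up_i,\,q_iv)$ to $(up_i',\,q_i'v)$.

\begin{lem}\label{lem:machine}
There are a non-recursive set $\mathcal L$ of words, a two-stack system $S$ with
rules $1,\dots,m$, a vertex $h$, and a computable map $w\mapsto s_w$ from words
to vertices, with the following properties. Let $S_w$ be $S$ together with a rule
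$h\to s_w$, numbered $0$.
\begin{itemize}
\item[(a)] If $w\in\mathcal L$, the graph of $S$ has a directed path from $s_w$ to $h$.
\item[(b)] If $w\notin\mathcal L$, the graph of $S_w$ has no cycle, even when
directions are ignored.
\end{itemize}
\end{lem}

\begin{proof}
Take a Turing machine whose set $\mathcal L$ of halting inputs is non-recursive.
Simulate it by a deterministic machine that keeps the tape between two end
markers, marks the scanned cell, and sweeps from end to end, inserting a blank
at each turn. If the simulated machine halts, the new one erases the tape and the
markers and stops in a state $f$. Otherwise it runs forever.

Write a configuration as a pair, with the state as the last letter of the first
component. With states $z,z'$ and letters $a,a'$, the rules have the forms
\[
\begin{array}{lll}
\text{sweeping:} & (z,a)\to(a'z',\eps), & (az,\eps)\to(z',a'),\\
\text{turning:} & (z,{\dashv})\to(z',\Box{\dashv}), & ({\vdash}z,\eps)\to({\vdash}\Box z',\eps),\\
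\text{erasing:} & (z,a)\to(z',\eps), & (az,\eps)\to(z',\eps).
\end{array}
\]
Each state reads on one side only and has at most one rule per letter, and $f$
has no rules. Sweeping rules preserve the side on which the state reads. Erasing
rules lead to states that have only erasing rules. Put $h=(f,\eps)$, and let
$s_w$ be the initial configuration on input $w$. Then (a) holds, and every vertex
of the graph of $S_w$ has at most one outgoing edge.

The graph of $S$ has no directed cycle. Such a cycle could contain no erasing
step, because the total length decreases from then on. It could then contain no
turn, because turns increase the total length. Finally, sweeping steps alone
change the length of the first component strictly monotonically.

Let $w\notin\mathcal L$. The $S$-path from $s_w$ is infinite, and so is its copy
in any context $(u,v)$. No vertex on such a path is the source of an edge of
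rule~$0$. Hence no directed cycle uses rule~$0$ either. In a graph with
out-degrees at most one every cycle is directed, so (b) follows.
\end{proof}

\subsection{Eliminating Parameters}

A \emph{deformation} of $k\langle X\rangle$ is an automorphism $\gamma$ of
$k\langle X,t\rangle$ that fixes $t$ and becomes the identity when $t=0$. We show
that the elements of $k\langle X\rangle$ fixed by finitely many deformations form
the whole fixed subalgebra of one automorphism in four more variables.

Take new variables $b_0,b_1,c_0,c_1$, and put
$B=k\langle X,b_0,b_1,c_0,c_1\rangle$. Define $b_n,c_n\in B$ for all $n\in\Z$ by
\begin{equation}\label{eq:rec}
b_{n+1}=b_{n-1}+b_nc_n,\qquad c_{n+1}=c_{n-1}+b_{n+1}c_n .
\end{equation}
Let $\sigma$ fix $X$ and send $(b_0,b_1,c_0,c_1)$ to $(b_1,b_2,c_1,c_2)$. It is a
tame automorphism, and by~\eqref{eq:rec} it sends $b_n$ to $b_{n+1}$ and $c_n$ to
$c_{n+1}$ for every $n$.

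Let $\gamma_1,\dots,\gamma_r$ be deformations. Write $\hat\gamma_j$ for the
automorphism of $B$ that fixes all $b_n,c_n$ and acts on $X$ as $\gamma_j$ does,
with $t$ replaced by $t_j=b_0c_j$.

\begin{lem}\label{lem:shift}
The automorphism $\varphi=\hat\gamma_1\cdots\hat\gamma_r\,\sigma^{r+1}$ of $B$ satisfies
\[ \Fix\varphi=\{P\in k\langle X\rangle \mid \gamma_j(P)=P \text{ for } j=1,\dots,r\}. \]
\end{lem}

\begin{proof}
The inclusion $\supseteq$ is clear. For the converse, present $B$ by the
generators $X$ and all $b_n,c_n$, and the relations~\eqref{eq:rec}. This is a
presentation because each relation defines one new generator. Orient the
relations as
\[ b_nc_n\to b_{n+1}-b_{n-1},\qquad b_{n+1}c_n\to c_{n+1}-c_{n-1}. \]
By the diamond lemma the irreducible words form a basis of $B$. For $P\in B$, let
$I(P)\subset\Z$ be the finite set of subscripts of the letters $b_n,c_n$ in its
normal form. Then $I(\sigma P)=I(P)+1$.

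Put $\gamma=\hat\gamma_1\cdots\hat\gamma_r$. Both $\gamma$ and $\gamma^{-1}$
replace each letter of $X$ by a combination of non-empty words in $X$ and
$t_1,\dots,t_r$. Such a word is irreducible, does not begin with any $c_n$, and
does not end with any $b_n$. So the replacement creates no redex, and
\[ I(\gamma^{\pm1}P)\subseteq I(P)\cup[0,r]. \]
Now let $\varphi(P)=P$ and $I=I(P)$. The equations $\sigma^{r+1}P=\gamma^{-1}P$
and $P=\gamma\sigma^{r+1}P$ give
\[ I+r+1\subseteq I\cup[0,r],\qquad I\subseteq(I+r+1)\cup[0,r]. \]
If $I$ were non-empty, the first inclusion would give $\max I<0$ and the second
$\min I\ge0$. Hence $P\in k\langle X\rangle$, and $\gamma(P)=P$.

Distinct words in $X$ and $t_1,\dots,t_r$ are distinct irreducible words, so
these elements generate a free algebra. Setting $t_i=0$ for $i\ne j$ in the
identity $\gamma(P)=P$ gives $\gamma_j(P)=P$.
\end{proof}

\subsection{Fixed Point Problem for Associative Rings}

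Fix the system of Lemma~\ref{lem:machine}. Let $X$ consist of the entries, all
distinct variables, of the following matrices. Each has a row type and a column
type. Type $0$ has size one, and types $1$ and $2$ have size two.
\[
\begin{array}{l|ccccc}
\text{matrix} & N & U_a\ (a\in\Sigma) & Z_i\ (0\le i\le m) & V_a\ (a\in\Sigma) & M\\ \hline
\text{row type} & 0&1&1&2&2\\
\text{column type} & 1&1&2&2&0
\end{array}
\]
For a word $u=a_1\cdots a_l$ put $U_u=U_{a_1}\cdots U_{a_l}$, and define $V_u$ in
the same way. To each edge $e=(u,i,v)$ we attach the polynomial
\[ \omega_e=N\,U_u\,Z_i\,V_v\,M\in k\langle X\rangle . \]

Choose a type $\tau\in\{1,2\}$ and one of the two matrix units
$E\in\{E_{12},E_{21}\}$. Multiply every matrix of row type $\tau$ on the left by
$1+tE$, and every matrix of column type $\tau$ on the right by $1-tE$. The four
choices give four deformations $\gamma_1,\dots,\gamma_4$. Each is a product of
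elementary automorphisms that fix $t$.

\begin{lem}\label{lem:paths}
An element of $k\langle X\rangle$ is fixed by $\gamma_1,\dots,\gamma_4$ if and
only if it is a polynomial in the elements $\omega_e$.
\end{lem}

\begin{proof}
The $\omega_e$ are fixed because $(1-tE)(1+tE)=1$. For the converse, work first
over the fraction field of $k$.

The \emph{shape} of a monomial is the sequence $Q_1,\dots,Q_l$ of matrices to
which its letters belong. The monomials of this shape span the same space as the
products
\[ g_0\,Q_1\,g_1\,Q_2\cdots Q_l\,g_l , \]
where the $g_j$ are constant matrices of the appropriate sizes, $g_0$ being a row
and $g_l$ a column. This identifies the space with the tensor product of $l+1$
spaces of constant matrices, one for each gap. Each gap has a type on either side
of it, where the two outer sides have type $0$.

Apply the deformation given by $\tau$ and $E$ to a fixed element $P$. A monomial
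with exactly one $t$ determines a shape and a gap. The sum of the resulting terms
with a given shape and gap comes from the component of $P$ of that shape, by
applying the map
\[ g\mapsto gE''-E'g \]
to the tensor factor of that gap. Here $E'=E$ if the type on the left of the gap
is $\tau$, and $E'=0$ otherwise, and $E''$ is defined likewise on the right. Each
of these sums must vanish.

Consider the common kernel of the four maps at one gap. If the two types are
equal, it consists of the scalar matrices. If they differ, it is zero, since a
matrix annihilated on one side by both $E_{12}$ and $E_{21}$ is zero. So the
component of $P$ is a multiple of $Q_1\cdots Q_l$, and is zero unless the types
match at every gap. The products with matching types are exactly the products of
elements $\omega_e$. The multipliers are coefficients of $P$, so they lie in $k$.
\end{proof}

The fifth deformation $\gamma_5$ encodes the rules of $S_w$. It changes only the
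entries of the $Z_i$:
\[ Z_i\ \mapsto\ Z_i+U_{p_i}\,t\,V_{q_i}-U_{p_i'}\,t\,V_{q_i'}\qquad(0\le i\le m). \]
Let $\varphi_w=\hat\gamma_1\cdots\hat\gamma_5\,\sigma^6$. Define $\varphi_*$ in
the same way, except that its fifth deformation $\gamma_5^*$ leaves $Z_0$
unchanged. These are tame automorphisms of $B$. Neither $B$ nor $\varphi_*$
depends on $w$, and $\varphi_w$ is computable from $w$.

\begin{thm}\label{thm:FP}
There is an $n$ such that, over every integral domain $k$, each of the following
questions is undecidable for tame automorphisms $\varphi$ of
$k\langle x_1,\dots,x_n\rangle$ with integer coefficients and no constant terms.
\begin{itemize}
\item[(i)] Does $\varphi$ fix an element outside $k$?
\item[(ii)] Is $\varphi$ conjugate to the fixed automorphism $\varphi_*$?
\item[(iii)] Is $\Fix\varphi$ finitely generated as a $k$-algebra?
\end{itemize}
In (ii) conjugacy may be taken in the tame group or in the full automorphism
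group. In particular, FP is undecidable modulo $\AR$.
\end{thm}

\begin{proof}
Let $n$ be the rank of $B$. It suffices to prove three statements:
$\Fix\varphi_*$ is not finitely generated; $\varphi_w$ is tamely conjugate to
$\varphi_*$ if $w\in\mathcal L$; and $\Fix\varphi_w=k$ if $w\notin\mathcal L$.

By Lemmas~\ref{lem:shift} and~\ref{lem:paths}, $\Fix\varphi_*$ consists of
polynomials in the $\omega_e$, and it contains $\omega_{(u,0,v)}$ for all $u,v$.
In a subalgebra generated by finitely many such polynomials, every monomial is a
product of blocks $N\cdots M$ of bounded length. So $\Fix\varphi_*$ is not
finitely generated.

Suppose $w\in\mathcal L$, and let $(u_j,i_j,v_j)$ be the edges of an $S$-path from
$s_w$ to $h$. Let $\psi$ be the tame automorphism of $B$ that changes only the
entries of $Z_0$, by
\[ Z_0\ \mapsto\ Z'=Z_0+\sum_j U_{u_j}Z_{i_j}V_{v_j}. \]
Under $\gamma_1,\dots,\gamma_4$ the matrix $Z'$ transforms as $Z_0$ does. Hence
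$\psi$ commutes with $\hat\gamma_1,\dots,\hat\gamma_4$, and it clearly commutes
with $\sigma$. The path and the edge $(\eps,0,\eps)$ form a directed cycle, so the
terms that $\gamma_5$ adds to $Z'$ cancel. Therefore
$\hat\gamma_5\psi=\psi\hat\gamma_5^*$, and $\varphi_w\psi=\psi\varphi_*$.

Suppose $w\notin\mathcal L$, and let $P\in\Fix\varphi_w$. By the two lemmas, $P$
is fixed by $\gamma_5$ and is a finite sum
\[ P=c+\sum_e\omega_eP_e,\qquad c\in k,\quad P_e\in k\langle X\rangle . \]
For a vertex $s=(u,v)$ put $\nu_s=NU_u\,t\,V_vM$. If $e$ goes from $s$ to $s'$,
then $\gamma_5(\omega_e)=\omega_e+\nu_s-\nu_{s'}$. In $\gamma_5(P)-P=0$, collect
the monomials with exactly one $t$, in which $t$ precedes all entries of $M$.
This gives
\[ \sum_s\nu_s\Bigl(\sum_{e\text{ leaves }s}P_e-\sum_{e\text{ enters }s}P_e\Bigr)=0 . \]
The prefix of such a monomial up to its first entry of $M$ determines $s$. So
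each bracket vanishes. By Lemma~\ref{lem:machine}(b), the edges with $P_e\ne0$
form a finite forest. If there were any, the bracket at a leaf would be non-zero.
Hence $P=c$.
\end{proof}

Fixed points of bounded degree can be found by linear algebra. Over $\Z$ it
follows that no computable function of $\varphi$ bounds the least degree of a
non-constant fixed point.

\section{Common Term Problem}\label{sec:CT}

Since FP is a special case of CT, Theorem~\ref{thm:FP} shows that CT is
undecidable modulo $\AR$. The rest of this section proves that it is decidable
modulo $\NR$.

We turn the two substitutions into one partially defined linear map and ask
whether it has the eigenvalue $1$. Its eigenvalues form a semigroup, which we
compute in stages. We then show that the generators appearing at late stages are
so restricted that the search can be stopped.

\subsection{Reduction to One Partial Map}

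The condition $\theta_1(t)=\theta_2(t)$ is linear in the coefficients of $t$. It
has a non-zero solution over $\Z$ if and only if it has one over the field $K$ of
algebraic numbers, so we work over $K$.

Let $A=K\{Y\}$, and write $KY$ for the span of $Y$. Then $A=KY\oplus A\cdot A$,
and multiplication identifies $A\otimes A$ with $A\cdot A$. We use this
identification throughout; it is what fails in the associative case. The
component of $a\in A$ in $A\cdot A$ is its \emph{product part}. The supports of
the product part consist of elements of smaller degree than $a$.

A subspace $C$ is \emph{closed} if $KY\subseteq C\subseteq KY+C\cdot C$. In that
case $C\cap A\cdot A\subseteq C\cdot C$. For example, the elements of degree at
most $d$ form a closed subspace for each $d\ge1$.

\begin{lem}\label{lem:inj}
One can decide whether a homomorphism $\theta:K\{X\}\to A$ is injective. If it
is, one can compute the preimage of any finite-dimensional subspace of $A$.
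\end{lem}

\begin{proof}
Enlarge the subspace to a finite-dimensional closed $C\supseteq\theta(X)$.
Compute the increasing sequence
\[ S_0=KX,\qquad S_{i+1}=\{t\in KX+S_i\cdot S_i \mid \theta(t)\in C\}. \]
Since $C$ is finite-dimensional, either we find a non-zero element of
$\ker\theta$, or the sequence stops at a space $S$ on which $\theta$ is
injective.

In the second case we show, by induction on the degree of $t$, that
$\theta(t)\in C$ implies $t\in S$. By the induction hypothesis $\theta$ is
injective on elements of smaller degree. It maps the product part of $t$ into
$C\cap A\cdot A\subseteq C\cdot C$. So it maps both supports of that part into
$C$. These supports therefore lie in $S$, and so does $t$. Thus
$S=\theta^{-1}(C)$ and $\theta$ is injective.
\end{proof}

If neither $\theta_1$ nor $\theta_2$ is injective, the product of non-zero
elements of the two kernels is a common term. So assume that $\theta_1$ is
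injective, and use it to identify $K\{X\}$ with a subalgebra $H$ of $A$. Then
$H=KX\oplus H\cdot H$, and $\theta_2$ becomes a homomorphism
\[ \varphi:H\to A . \]
We must decide whether $\varphi$ fixes a non-zero element. By
Lemma~\ref{lem:inj}, we can intersect finite-dimensional subspaces with $H$ and
apply $\varphi$ to the result.

A \emph{partial operator} is a vector space $V$ with a linear map from a subspace
of $V$, its domain, into $V$. A morphism is a linear map that respects domains
and commutes with the maps. Tensor products are formed by tensoring the spaces,
the domains and the maps.

The \emph{finite part} $\Fin V$ is the sum of all finite-dimensional subspaces of
the domain that are mapped onto themselves. Morphisms preserve finite parts. We
write $\spec$ for the set of eigenvalues on a finite part, or on an invariant
subspace or quotient of one. These eigenvalues are non-zero.

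\begin{lem}\label{lem:tensor}
$\Fin(V\otimes V')=\Fin V\otimes\Fin V'$.
\end{lem}

\begin{proof}
The inclusion $\supseteq$ is clear. Let $F$ be a finite-dimensional subspace of
the domain of $V\otimes V'$ that is mapped onto itself. Its left support lies in
the domain of $V$ and is contained in its own image. By dimension it equals its
image. The same holds for the right support.
\end{proof}

Regard $A$ as a partial operator with domain $H$, and put
\[ P=\Fin A,\qquad \Lambda=\spec P . \]
Since multiplication is an injective morphism $A\otimes A\to A$, the space $P$ is
a subalgebra and $\Lambda$ is closed under products. The instance of CT has a
solution if and only if $1\in\Lambda$.

\subsection{Following Orbits}

A \emph{base} is a finite-dimensional closed subspace $C$ that contains $X$ and
$\varphi(X)$. For a base $C$ define the increasing sequence
\[ C_0=C,\qquad C_{j+1}=C+\varphi(C_j\cap H),\qquad C_\infty=\bigcup_jC_j . \]
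Each $C_j$ is closed and satisfies
\begin{equation}\label{eq:closedH}
C_j\cap H\subseteq KX+(C_j\cap H)\cdot(C_j\cap H).
\end{equation}
Indeed, let $C_j$ be closed and let $x+\tau\in C_j$, with $x\in KX$ and
$\tau\in H\cdot H$. Then $\tau$ also lies in $C_j\cdot C_j$, which
gives~\eqref{eq:closedH}. Applying $\varphi$ shows that $C_{j+1}$ is closed.

Thus each $C_i$ is a base, with $(C_i)_j=C_{i+j}$. The space $C_\infty$ is closed,
and $\varphi(C_\infty\cap H)\subseteq C_\infty$.

The \emph{level} of $t\in C_\infty$ is the least $j$ with $t\in C_j$. An element
$t\in C_\infty\cap H$ is \emph{bad} if it has level $j\ge1$ and
$\varphi(t)\in C_j$. If $t$ has positive level and is not bad, then $\varphi$
raises its level by exactly one. A base is \emph{tight} if it has no bad elements.

\begin{lem}\label{lem:confine}
Let $C$ be a base of dimension $b$, and let $D\subseteq C_\infty\cap H$ be a
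subspace without bad elements. If $F\subseteq D\cdot D$ is finite-dimensional and
$\varphi(F)+C\cdot C=F+C\cdot C$, then $F\subseteq C_b\cdot C_b$.
\end{lem}

\begin{proof}
For $i\ge0$, let $R_i\subseteq D$ be the right support of the image of $F$ in
$(A/C_i)\otimes A$. These spaces are finite-dimensional, decrease with $i$, and
are zero for large $i$.

Since $D$ has no bad elements, $\varphi$ induces an injection
$D/(D\cap C_i)\to A/C_{i+1}$. So the image of $\varphi(F)$ in
$(A/C_{i+1})\otimes A$ has right support $\varphi(R_i)$. By hypothesis this is
also the image of $F$. Hence
\[ \varphi(R_i)=R_{i+1}\qquad(i\ge0). \]
Thus $\varphi$ maps $R_0$ into itself and is nilpotent on it. An element of $R_0$
of positive level would have iterates of ever higher level, so $R_0\subseteq C$.
Therefore $R_b=\varphi^b(R_0)=0$, that is, $F\subseteq C_b\otimes A$. By symmetry
$F\subseteq A\otimes C_b$.
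\end{proof}

\begin{lem}\label{lem:tight}
Given a base $C$, one can compute an $i$ such that $C_i$ is tight.
\end{lem}

\begin{proof}
For $j\ge1$ the map $\varphi$ sends $(C_j\cap H)/(C_{j-1}\cap H)$, a subspace of
$C_j/C_{j-1}$, onto $C_{j+1}/C_j$. So $\dim C_{j+1}/C_j\le\dim C_j/C_{j-1}$, and
the inequality is strict if there is a bad element of level $j$. Hence only
finitely many levels contain bad elements, and $C_i$ is tight for large $i$.

It remains to decide whether a base $C$ is tight. Let $b=\dim C$. We show that
the least level $n$ of a bad element, if there is one, is at most
$(\dim C_b)^2$. These levels can be checked by linear algebra.

Among the bad elements of level $n$, choose $t$ of least degree as a polynomial
in $X$. Let $D$ be the sum of $C_{n-1}\cap H$ and the space of elements of
$C_n\cap H$ whose degree in $X$ is smaller than that of $t$. By the choice of $n$
and $t$, the space $D$ has no bad elements. By~\eqref{eq:closedH}, both $t$ and
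$C_{n-1}\cap H$ lie in $KX+D\cdot D$.

We have $\varphi(t)\in C+\varphi(C_{n-1}\cap H)$. Subtracting from $t$ an element
of $C_{n-1}\cap H$, we get $e_n$ of level $n$ with $\varphi(e_n)\in C$. For
$j=n,\dots,1$, choose $e_{j-1}\in C_{j-1}\cap H$ with
$e_j-\varphi(e_{j-1})\in C$. Then each $e_j$ has level exactly $j$. Discarding
the components in $KX$ preserves these properties, so we may assume that
$e_j\in D\cdot D$.

Now $e_0$, $\varphi(e_n)$ and all $e_j-\varphi(e_{j-1})$ lie in
$C\cap A\cdot A\subseteq C\cdot C$. So Lemma~\ref{lem:confine} applies to the
span of $e_0,\dots,e_n$, and places it in $C_b\cdot C_b$. The elements
$e_1,\dots,e_n$ are independent, having distinct positive levels. Hence
$n\le(\dim C_b)^2$.
\end{proof}

\subsection{Computing the Finite Part in Stages}

Fix a base $C$ and put $W_0=C_\infty$. The quotient $A/W_0$ is a partial operator
with domain $(H+W_0)/W_0$. Let $\Omega\subseteq A$ be the preimage of
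$\Fin(A/W_0)$. It contains $P$. Call $W$ \emph{admissible} if
$W_0\subseteq W\subseteq\Omega$ and $W/W_0$ is an invariant subspace. Then
$\varphi(W\cap H)\subseteq W$, so $A/W$ is a partial operator too.

For admissible $W$, taking the product part defines linear maps
\[ l_W:A/W_0\to(A/W)\otimes A,\qquad r_W:A/W_0\to A\otimes(A/W). \]
They are well defined because $W_0$ is closed. They are morphisms because
$X\subseteq W_0$, so every class in the domain has a representative in
$H\cdot H$, where $\varphi$ acts as $\varphi\otimes\varphi$. Taking $W=W_0$ and
applying Lemma~\ref{lem:tensor}, we find that the product part $\alpha$ of any
element of $\Omega$ satisfies
\begin{equation}\label{eq:two}
\alpha\in W_0\otimes A+\Omega\otimes P
\qquad\text{and}\qquad
\alpha\in A\otimes W_0+P\otimes\Omega .
\end{equation}

The stages are
\[ W_{d+1}=\Omega\cap(KY+W_d\cdot W_d),\qquad P_d=P\cap W_d,\qquad \Lambda_d=\spec P_d . \]
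The space $W_{d+1}/W_0$ is the common kernel of $l_{W_d}$ and $r_{W_d}$ on
$\Omega/W_0$, so by induction every $W_d$ is admissible. The $W_d$ increase,
because $W_0$ is closed. By~\eqref{eq:two}, both supports of $\alpha$ lie in
$\Omega$. Induction on the degree therefore gives $\Omega=\bigcup_dW_d$, and
hence $\Lambda=\bigcup_d\Lambda_d$.

\begin{lem}\label{lem:stages}
The spaces $W_{d+1}/W_d$ and $P_d$ are finite-dimensional. One can compute the
set $\Delta=\spec(W_1/W_0)$ and, for each $d$, the set $\Lambda_d$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:tight} we may assume that $C$ is tight; this does not change
$W_0$. Put $b=\dim C$ and $D=W_0\cap H$. Levels are bounded on the orbit of an
element of $P_0$, so $P_0\subseteq C$. Thus $P_0$ is the largest subspace of
$C\cap H$ that $\varphi$ maps onto itself, which is computable.

Let $F^*$ be the largest subspace $F$ of $H\cap(C_b\cdot C_b)$ with
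$\varphi(F)+C=F+C$. To compute it, start with the whole space and repeatedly
replace $F$ by $\{f\in F \mid \varphi(f)\in F+C,\ f\in\varphi(F)+C\}$. We claim
that
\[ W_1=W_0+F^* . \]
The inclusion $\supseteq$ follows from the definitions.

For the converse, take a finite-dimensional invariant subspace of $W_1/W_0$.
Represent a basis of it by a column $\tau$ of elements of $H\cdot H$. These
elements also lie in $W_0\cdot W_0$, and hence in $D\cdot D$. We have
\[ \varphi(\tau)=T\tau+c, \]
where $T$ is an invertible matrix over $K$ and the entries of $c$ lie in some
$C_j$. If $j\ge1$, write $c=c'+\varphi(e)$, with the entries of $c'$ in $C$ and
those of $e$ in $C_{j-1}\cap H$. By~\eqref{eq:closedH} we may take the entries of
$e$ in $D\cdot D$. Then
\[ \varphi(\tau-e)=T(\tau-e)+(Te+c'), \]
and the entries of $Te+c'$ lie in $C_{j-1}$. Repeating this, we may assume that
the entries of $c$ lie in $C$, and therefore in $C\cdot C$.
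Lemma~\ref{lem:confine} now applies to the span of the entries of $\tau$, and
shows that it lies in $F^*$. This proves the claim.

If $f\in F^*\cap W_0$ had positive level, then $\varphi(f)$ would be congruent
modulo $C$ to an element of $F^*\cap W_0$ of higher level. Levels are bounded on
this space, so $F^*\cap W_0\subseteq C$. Thus $W_1/W_0\cong(F^*+C)/C$, and we can
compute $\Delta$.

Finally, $C'=C_b+F^*$ is a base with $C'_\infty=W_1$. It defines the same space
$\Omega$ as $C$, because $W_1/W_0$ is a finite-dimensional invariant subspace of
$\Fin(A/W_0)$. Its stages are therefore $W_1,W_2,\dots$, and we can repeat the
computation.
\end{proof}

For sets of numbers, juxtaposition denotes the set of products. In particular
$\Lambda_0^d$ is the set of products of exactly $d$ elements of $\Lambda_0$, with
$\Lambda_0^0=\{1\}$. The point of the next lemma is that its last term involves
only $\Lambda_0$, and none of the eigenvalues found later.

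\begin{lem}\label{lem:eigen}
For all $d\ge0$ we have
$\Lambda_{d+1}\subseteq\Lambda_d\cup\Lambda_d\Lambda_d\cup\Delta\Lambda_0^d$.
\end{lem}

\begin{proof}
Put $L_d=(W_{d+1}+P\cdot P)/(W_d+P\cdot P)$. We first show by induction that
$\spec L_d\subseteq\Delta\Lambda_0^d$. This holds for $d=0$, since $L_0$ is a
quotient of $W_1/W_0$.

Let $W=W_d+P$, which is admissible, and let $L'=(W_{d+1}+P)/W$, which is a
quotient of $L_d$. The maps $l_W$ and $r_W$ vanish on $W_{d+1}+P\cdot P$. Let
$a\in W_{d+2}$ have product part $\alpha\in W_{d+1}\otimes W_{d+1}$. The left
support of $l_W(a)$ lies in $L'$. Its right support lies in $P$ by the first half
of~\eqref{eq:two}, and in $W_0$ by the second half. So it lies in $P_0$. Treating
$r_W$ symmetrically, we obtain a morphism
\[ L_{d+1}\to(L'\otimes P_0)\oplus(P_0\otimes L'). \]

This morphism is injective. Suppose that $l_W(a)=r_W(a)=0$, so that
$\alpha\in W\otimes W$. Choose complements $W_d=P_d\oplus W'$ and
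$P=P_d\oplus P'$. Then $W=P_d\oplus W'\oplus P'$. By~\eqref{eq:two}, the
components of $\alpha$ in $P'\otimes W'$ and $W'\otimes P'$ vanish. Hence
$\alpha\in W_d\cdot W_d+P\cdot P$. Since $P\cdot P\subseteq\Omega$, it follows
that $a\in W_{d+1}+P\cdot P$. Therefore
$\spec L_{d+1}\subseteq(\spec L_d)\Lambda_0$, which completes the induction.

Now let $v\in P_{d+1}$ be an eigenvector with eigenvalue $\mu$. If its image in
$L_d$ is non-zero, then $\mu\in\Delta\Lambda_0^d$. Otherwise $v=v'+p$ with
$v'\in W_d$ and $p\in P\cdot P$. Then $v'\in P_d$. Also
$p\in W_{d+1}\cap A\cdot A\subseteq W_d\cdot W_d$, so $p\in P_d\cdot P_d$. Thus
$v$ lies in $P_d+P_d\cdot P_d$, whose eigenvalues belong to
$\Lambda_d\cup\Lambda_d\Lambda_d$.
\end{proof}

\subsection{Common Term Problem for Non-Associative Rings}

\begin{thm}\label{thm:CT}
CT is decidable modulo $\NR$. That is, one can decide whether two homomorphisms
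between finitely generated free non-associative rings without unit agree on a
non-zero element.
\end{thm}

\begin{proof}
If neither substitution is injective, answer ``yes''. Otherwise set up $\varphi$
as above, choose a base, and compute $\Delta$. For $d=0,1,2,\dots$, compute
$\Lambda_d$ and perform two tests.
\begin{enumerate}
\item If $1\in\Lambda_d$, answer ``yes''.
\item If the semigroup generated by $\Lambda_d\cup\Delta\Lambda_0^d$ does not
contain $1$, answer ``no''.
\end{enumerate}
The first answer is clearly correct. The semigroup in the second test contains
$\Delta\Lambda_0^e$ for all $e\ge d$, because $\Lambda_0\subseteq\Lambda_d$. By
Lemma~\ref{lem:eigen} it contains all of $\Lambda$, so the second answer is
correct too.

If $1\in\Lambda$, the first test eventually succeeds. Suppose that
$1\notin\Lambda$. If $\Lambda_0$ is empty, the second test succeeds at $d=1$, so
assume that it is not.

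Let $\Gamma$ be the multiplicative group generated by $\Delta\cup\Lambda_0$. It
contains $\Lambda$. Write $\log$ for the natural map
$\Gamma\to\Gamma\otimes_\Z\mathbb R$. Its image is a lattice, and its kernel
consists of roots of unity. No non-empty positive combination of elements of
$\log\Lambda$ is zero. Otherwise there would be one with integer coefficients,
so the semigroup $\Lambda$ would contain a root of unity, and hence $1$.

Let $\Pi_0$ be the convex hull of $\log\Lambda_0$, and put
\[ \Pi=\Pi_0\ \cup\ \Bigl\{\frac{\log\mu}{d+1}\ \Bigm|\ d\ge0,\ \mu\in\Lambda\cap\Delta\Lambda_0^d\Bigr\}. \]
Each $d$ contributes finitely many points, at distance $O(1/(d+1))$ from $\Pi_0$.
So $\Pi$ is compact, and so is its convex hull. By the previous paragraph this
hull does not contain $0$. Hence some linear functional $\ell$ is positive on
$\Pi$.

By Lemma~\ref{lem:eigen}, $\Lambda$ is generated by $\Lambda_0$ and the sets
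$\Lambda\cap\Delta\Lambda_0^d$. So $\ell\circ\log$ is positive on $\Lambda$. Since
$\Delta$ and $\Lambda_0$ are finite, it is also positive on the whole of
$\Delta\Lambda_0^d$ for large $d$. For such $d$ the second test succeeds.
\end{proof}

\begin{cor}
FP is decidable modulo $\NR$.
\end{cor}

\section{Common Equation Problem}\label{sec:CE}

\begin{thm}
Modulo $\NR$ or $\AR$, two substitutions have a common equation if and only if
neither is injective. Hence CE is decidable modulo $\NR$.
\end{thm}

\begin{proof}
A common equation $t_1\approx t_2$ amounts to a non-zero element $t_1-t_2$ of
$\ker\theta_1\cap\ker\theta_2$. If both kernels are non-zero, their product lies
in this intersection, and it is non-zero because free rings of either kind have
no zero divisors. Modulo $\NR$, injectivity is decidable by Lemma~\ref{lem:inj}.
\end{proof}

Umirbaev~\cite{Umi} proved that one cannot decide whether finitely many elements
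of a free associative algebra over $\mathbb Q$ satisfy a non-trivial polynomial
relation. Removing constant terms, clearing denominators and taking
$\theta_1=\theta_2$, his theorem says that CE is undecidable modulo $\AR$.

\section*{Conclusion and Future Work}

All three duals of unification are decidable for non-associative rings without
unit. All three become undecidable when the associative law is added, and the
fixed point problem does so already for tame automorphisms of one fixed rank.

We have not tried to minimize that rank, and we have no complexity bound for the
algorithm of Theorem~\ref{thm:CT}. Its termination proof does not cover solutions
that may contain a unit or free constants, since these contribute the
eigenvalue~$1$. Commutative associative rings are outside the scope of both
methods. Lie rings are a natural next case: the Jacobi identity destroys the
unique splitting of products used in Section~\ref{sec:CT}, while the matrix
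products of Section~\ref{sec:FP} are no longer available.

\end{document}
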